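# The Number of Linear Solves Needed for a Near-Optimal a Posteriori Bound on Markov Chain Truncation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the error made in truncating a Markov chain should cost little more than the truncation itself. We study how tight such an inexpensive bound can be. The setting is fixed state truncation of an irreducible chain that has a known Lyapunov function outside a finite set $K$, with error measured in total variation. The benchmark is the smallest bound justified by the retained rows and the Lyapunov function. Let $p$ be the mass that the approximation gives to $K$. For deterministic procedures that access the truncated matrix only through $k$ linear solves, $4\le k\le |K|/2-3$, the best guaranteed ratio to the benchmark is of order $|K|/(kp)$. If a failure probability $\alpha$ is allowed, then $O(\log(2/(\alpha p)))$ solves achieve the ratio $40/p$, whatever the sizes of $K$ and of the truncation set. The same method estimates, within a factor of 40, the condition number of any finite irreducible chain whose stationary distribution is known. The number of Poisson equations it solves depends only on $\alpha$.

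## 1. Introduction

Consider an irreducible positive recurrent Markov chain $X=(X_j:j\ge0)$ on a finite or countable set $S$, with transition matrix $P$ and stationary distribution $\pi$. When $S$ is too large for $\pi$ to be computed, one keeps a finite set $A$ and redirects every transition out of $A$ to a fixed state $z\in A$. If $P_A$ is the restriction of $P$ to $A\times A$, the resulting approximation is

$$\tilde\pi(y)\ \propto\ (I-P_A)^{-1}(z,y),\qquad y\in A. \tag{1}$$

Computing it takes one linear solve.

The study of such approximations began with Seneta (1967). Wolf (1980) proved that (1) converges as $A$ increases to $S$, and Tweedie (1998) gave a priori error bounds; see Kuntz et al. (2021) for a review. Two recent papers give a posteriori bounds from a Lyapunov condition that holds outside a finite set $K\subseteq A$. The total variation bound of Infanger and Glynn (2022) builds on Courtois and Semal (1984) and Zheng et al. (2022). It uses a $|K|\times|K|$ matrix whose construction takes up to $|K|$ solves. Glynn and Zheng (2025) work with cycles from the single regeneration state $z$, and need only three solves for total variation. They report bounds of comparable quality on two one-dimensional models.

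This raises the question of what is lost by using so few solves. Put $n=|K|$ and $p=\tilde\pi(K)$. We first identify the smallest total variation bound $\varepsilon^*$ that the data justify (Proposition 1). We then prove the following.

* A deterministic bound that uses $k+3$ solves, $1\le k\le n$, is within a factor $1+2n/(kp)$ of $\varepsilon^*$ (Theorem 1).
* Up to about $n/2$ solves, this order is optimal among deterministic procedures that see $P_A$ only through solves and matrix-vector products (Theorem 2).
* A randomized bound is valid and within a factor $40/p$ of $\varepsilon^*$ with probability at least $1-\alpha$, after $O(\log(2/(\alpha p)))$ solves (Theorem 3).

So when $p\ge1/2$, a constant factor costs order $n$ solves deterministically, and a bounded number of solves at any fixed confidence level.

The quantity $\varepsilon^*$ is half the largest $\ell_1$ row norm of an implicitly given matrix. The estimators of Hager (1984) and Higham (1988) approach such norms from below, without a guaranteed factor. Random probes give guarantees for Euclidean norms (Dixon 1983, Smetana et al. 2019). The Cauchy probes of Indyk (2006) do so for $\ell_1$ norms, and a union bound over the rows then calls for order $\log n$ probes. Our randomized bound avoids the union bound by using the dynamics of the chain. A few Cauchy probes select a set of states whose rows look small. If some row is much larger, the chain started from that state avoids the selected set for a long time, and one more solve reveals this. The underlying identity is a killed version of the relation between hitting times of large sets and the deviation matrix in Aldous et al. (1997).

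Section 2 develops the bounds. Section 3 gives a queueing model in which every regeneration state loses a polynomial factor, and then treats condition numbers and mixing times. Arithmetic is exact throughout, and we report no numerical experiments.

## 2. The Deterministic and Randomized Bounds

Fix finite sets with $z\in K\subseteq A\subsetneq S$. Write $P_x$ and $E_x$ for probability and expectation given $X_0=x$, write $e$ for the vector of ones, and let $T=\inf\{j\ge0:X_j\notin A\}$. By irreducibility, $G=(I-P_A)^{-1}$ exists, and $G(x,y)$ is the mean number of visits to $y$ before $T$ when $X_0=x$. Put $\tilde\pi_x=G(x,\cdot)/(Ge)(x)$, so that $\tilde\pi=\tilde\pi_z$. For probabilities $\mu$ and $\mu'$, let

$$\|\mu-\mu'\|=\sup_F|\mu(F)-\mu'(F)|=\sum_y(\mu(y)-\mu'(y))_+ .$$

**Assumption 1.** A function $g:K^c\to[0,\infty)$ is known for which

$$\sum_{y\in K^c}P(x,y)g(y)\le g(x)-1,\qquad x\in K^c, \tag{2}$$

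and $h(x)=\sum_{y\in A^c}P(x,y)g(y)$ is finite for $x\in A$.

Inequality (2) implies that $g\ge1$, and that the mean time to reach $K$ from $y\in K^c$ is at most $g(y)$; see Meyn and Tweedie (2009), Chapter 11. Call a transition matrix on $S$ *admissible* if it is irreducible, agrees with $P$ in the rows indexed by $A$, and satisfies (2). A bound computed from those rows and $g$ must hold for every admissible matrix.

Adjoin a point $\dagger$ to $A$, and set $\tilde\pi(\dagger)=0$. For $x\in A$, let

$$t(x)=(G(e+h))(x)=E_xT+E_xg(X_T),$$

and define a probability $\nu_x$ on $A\cup\{\dagger\}$ by

$$\nu_x(y)=\frac{G(x,y)}{t(x)}\quad(y\in A),\qquad \nu_x(\dagger)=\frac{(Gh)(x)}{t(x)}.$$

Finally, put

$$\varepsilon(x)=\|\tilde\pi-\nu_x\|=\sum_{y\in A}(\tilde\pi(y)-\nu_x(y))_+,\qquad \varepsilon^*=\max_{x\in K}\varepsilon(x).$$

Note that $\varepsilon(x)\ge\nu_x(\dagger)>0$. Since $\nu_x=(1-\nu_x(\dagger))\tilde\pi_x$ on $A$, we also have

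$$\|\tilde\pi-\tilde\pi_x\|\le\varepsilon(x)\le\|\tilde\pi-\tilde\pi_x\|+\nu_x(\dagger). \tag{3}$$

The next result adapts the convex representation of Courtois and Semal (1984) to account for time spent outside $A$.

**Proposition 1.** *Under Assumption 1, every admissible matrix has a unique stationary distribution $\pi'$. The supremum of $\|\pi'-\tilde\pi\|$ over admissible matrices is $\varepsilon^*$.*

*Proof.* For an admissible chain, let $\Gamma=\inf\{j>T:X_j\in K\}$. Then $E_x\Gamma\le t(x)$ for $x\in K$. Let $\omega$ be a stationary distribution of the finite stochastic matrix $(P_x(X_\Gamma=y):x,y\in K)$. If $X_0$ has law $\omega$, so does $X_\Gamma$. The mean occupation measure before $\Gamma$ is therefore finite and invariant, and

$$\pi'(\cdot)=\frac{\sum_{x\in K}\omega(x)E_x\sum_{j<\Gamma}I(X_j\in\cdot)}{\sum_{x\in K}\omega(x)E_x\Gamma}. \tag{4}$$

Thus $\pi'$ is a mixture of the probabilities $E_x\sum_{j<\Gamma}I(X_j\in\cdot)/E_x\Gamma$. The one indexed by $x$ dominates $\nu_x$ on $A$, so it lies within $\varepsilon(x)$ of $\tilde\pi$. Hence $\|\pi'-\tilde\pi\|\le\varepsilon^*$.

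For the converse, fix $x\in K$. Let $Q$ agree with $P$ in the rows indexed by $A$, and set $Q(y,x)=1/g(y)=1-Q(y,y)$ for $y\notin A$. Then $Q$ satisfies (2), so $(1-s)Q+sP$ is admissible for $0<s<1$.

Start this chain at $y\notin A$ and let $s\downarrow0$. Its mean initial holding time tends to $g(y)$, and the probability that it then jumps to $x$ tends to one. Its mean time to reach $K$ is at most $g(y)$, so the mean time it spends in $A$ before reaching $K$ tends to zero.

The path up to $T$ has a law that does not depend on $s$, and $g(X_T)$ is integrable. By dominated convergence, $\omega(x)\to1$, $E_x\Gamma\to t(x)$, and $E_x\sum_{j<\Gamma}I(X_j=y)\to G(x,y)$ for $y\in A$. By (4), $\pi'\to\nu_x$ on $A$, and so $\|\pi'-\tilde\pi\|\to\varepsilon(x)$. ∎

A *solve* is one evaluation of $(I-P_C)^{-1}f$ or $f(I-P_C)^{-1}$, for a set $C\subseteq A$ and a vector $f$. Our algorithms use only $C=A$. Two solves give $\tilde\pi$ and $t$. After that, one solve gives either the whole measure $\nu_x$ for one $x$, or the numbers

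$$\nu_xf=\frac{\big(G(f|_A+f(\dagger)h)\big)(x)}{t(x)},\qquad x\in A, \tag{5}$$

for one function $f$. Evaluating $\varepsilon^*$ row by row takes $n$ solves. By contrast, for $F\subseteq A$ with $\tilde\pi(F)>0$, one solve gives

$$\Phi(F)=\max_{x\in K}\frac{\tilde\pi(F)-\nu_x(F)}{\tilde\pi(F)}\ \le\ \frac{\varepsilon^*}{\tilde\pi(F)}. \tag{6}$$

**Remark 1.** The bound of Glynn and Zheng (2025) is closely related to $\Phi(\{z\})$. Let $\tau$ be the first return time to $z$, and suppose that $n\ge2$. For $x\in K-\{z\}$, put

$$\delta(x)=P_x(\tau<T),\qquad \tilde t(x)=E_x\sum_{j<\tau\wedge T}(1+h(X_j)).$$

Assume that $\delta=\min_x\delta(x)>0$. Take $r=e$ in their Theorem 2, and include the term $h(z)$ for an exit in the first step. In our normalization their bound is

$$b_{\rm reg}=\frac{\Lambda(2+\Lambda)}{1+\Lambda}\in[\Lambda,2\Lambda],\qquad \Lambda=\frac{(Gh)(z)+\max_x\tilde t(x)/\delta}{(Ge)(z)}. \tag{7}$$

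Since $G(x,z)=\delta(x)G(z,z)$ and $t(x)=\tilde t(x)+\delta(x)t(z)$,

$$\frac{\tilde\pi(z)}{\nu_x(z)}-1=\frac{(Gh)(z)+\tilde t(x)/\delta(x)}{(Ge)(z)}.$$

So $\delta\Lambda\le\Phi(\{z\})/(1-\Phi(\{z\}))\le\Lambda$.

Both of our bounds come from splitting the path at its first visit to a set $Z$.

**Proposition 2.** *Let Assumption 1 hold, and let $x\in A$ and $Z\subseteq A$. Put $\sigma=\inf\{j\ge0:X_j\in Z\}$ and*

$$\lambda(w)=P_x(\sigma<T,X_\sigma=w)\frac{t(w)}{t(x)},\qquad \theta=1-\sum_{w\in Z}\lambda(w),\qquad \bar\varepsilon=\sum_{w\in Z}\lambda(w)\varepsilon(w).$$

*There is a non-negative measure $\mu$ on $A\cup\{\dagger\}$, of total mass $\theta$ and with $\mu(Z)=0$, such that*

$$\varepsilon(x)\le\theta+\bar\varepsilon, \tag{8}$$

$$\tilde\pi(F)-\nu_x(F)\ge\theta\tilde\pi(F)-\mu(F)-\bar\varepsilon\qquad\text{for all }F\subseteq A. \tag{9}$$

*Proof.* Define $\mu$ by $\mu f=t(x)^{-1}E_x\sum_{j<\sigma\wedge T}\big(f(X_j)+f(\dagger)h(X_j)\big)$. Clearly $\mu(Z)=0$. The strong Markov property at $\sigma$, applied to (5), gives $\nu_x=\mu+\sum_w\lambda(w)\nu_w$. So $\mu$ has mass $\theta$, and

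$$\tilde\pi-\nu_x=\theta\tilde\pi-\mu+\sum_{w\in Z}\lambda(w)(\tilde\pi-\nu_w). \tag{10}$$

On any set, the last sum is at most $\bar\varepsilon$ in absolute value, and $\theta\tilde\pi-\mu$ is at most $\theta$. Both inequalities follow. ∎

We begin with the deterministic bound. Let $Z$ consist of $k$ states of $K$ with the largest values of $\tilde\pi$, so that $\tilde\pi(Z)\ge kp/n$. For $x\in K$, let $b_Z(x)$ be the right-hand side of (8). Here $\bar\varepsilon\le\varepsilon^*$, and (9) with $F=Z$ gives $\theta\tilde\pi(Z)\le2\varepsilon^*$. Therefore

$$\varepsilon(x)\le b_Z(x)\le\big(1+2/\tilde\pi(Z)\big)\varepsilon^*.$$

To compute $b_Z$, use $k$ solves to obtain the rows $G(w,\cdot)$, and hence $\varepsilon(w)$, for $w\in Z$. The $Z\times Z$ block of $G$ is non-singular, because it is the Green matrix of the chain watched on $Z$ until time $T$. From this block we find a vector $c$, supported on $Z$, with $(Gc)(w)=t(w)(1-\varepsilon(w))$ for $w\in Z$. Since $(Gc)(x)=E_x[(Gc)(X_\sigma);\sigma<T]$,

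$$b_Z(x)=1-\sum_{w\in Z}\lambda(w)(1-\varepsilon(w))=1-\frac{(Gc)(x)}{t(x)}.$$

One more solve thus gives $b_Z(x)$ for every $x$. This proves our first theorem.

**Theorem 1.** *Let Assumption 1 hold and let $1\le k\le n$. The bound $b=\max_{x\in K}b_Z(x)$ can be computed with $k+3$ solves, and*

$$\varepsilon^*\le b\le\Big(1+\frac{2n}{kp}\Big)\varepsilon^*.$$

We next show that this trade-off cannot be improved. A *black-box procedure* is given $S,A,K,z,g,h$ and the transition probabilities from $A$ to $A^c$. It learns about $P_A$ only through adaptively chosen queries, each of which is a solve or a product $P_Af$ or $fP_A$. All other computation is free. It is *valid* if its output is at least $\|\pi-\tilde\pi\|$ for every irreducible chain satisfying Assumption 1. By Proposition 1, the output of a valid deterministic procedure is always at least $\varepsilon^*$.

Fix $n\ge4$, $p_0\in(0,1]$ and $0<\zeta\le p_0/n$, and put $p_1=1-p_0$. Let

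$$A=\{1,\dots,n\}\times\{0,1\},\qquad K=\{1,\dots,n\}\times\{0\},\qquad S=A\cup\{o\},\qquad z=(1,0).$$

If $p_0=1$, omit the states $(i,1)$. For $v\in[-1,1]^n$ with $\sum_iv_i=0$, define a matrix $P^v$ by

$$P^v((i,0),(j,l))=(1-\zeta)\frac{1+v_iv_j}{n}\,p_l,\qquad P^v((i,1),(i,l))=(1-\zeta)p_l,$$

with $P^v(x,o)=\zeta$ for $x\in A$ and $P^v(o,\cdot)$ uniform on $K$. Every $P^v$ is irreducible and satisfies Assumption 1 with $g(o)=1$, $g(i,1)=2/p_0$ and $h=\zeta e$. Moreover,

$$\tilde\pi_x=\zeta G(x,\cdot),\qquad \nu_x(\dagger)\le\zeta,\qquad \tilde\pi(K)=\zeta+(1-\zeta)p_0\ge p_0 .$$

When $v=0$, the rows indexed by $K$ coincide. So $\|\tilde\pi-\tilde\pi_x\|\le\zeta$ for $x\in K$, and (3) gives

$$\varepsilon^*(P^0)\le2\zeta. \tag{11}$$

Run a valid deterministic procedure on $P^0$, and suppose that it outputs $b$ after $k\le n-3$ queries. Associate a vector $w$ with each query. For a product, $w$ is the input. For a solve, $w$ is the answer, extended by zero to $A$. The query has the same answer under $P^v$ if $P^v_Aw=P^0_Aw$ for a column vector, or $wP^v_A=wP^0_A$ for a row vector. These equalities follow, respectively, from

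$$\sum_jv_j\big(p_0w(j,0)+p_1w(j,1)\big)=0\qquad\text{and}\qquad\sum_iv_iw(i,0)=0.$$

Impose these $k$ equations together with $\sum_iv_i=0$ and $v_1=0$. Their solutions in $[-1,1]^n$ form a non-empty polytope, and we take $v$ to be a vertex. At a vertex, $n$ linearly independent constraints are tight, so at least $n-k-2\ge1$ coordinates of $v$ equal $\pm1$. Hence

$$\chi:=1-\frac1n\sum_iv_i^2\le\frac{k+2}{n}.$$

By induction on the queries, the procedure runs identically on $P^0$ and $P^v$. Therefore $b\ge\varepsilon^*(P^v)$.

It remains to bound $\varepsilon^*(P^v)$ from below. Put $f(i,l)=v_i$. Substitution in $Gf=f+P^v_AGf$ shows that $(Gf)(i,l)=a_lv_i$, where

$$a_0=1+(1-\zeta)(1-\chi)\bar a,\qquad a_1=1+(1-\zeta)\bar a,\qquad \bar a=p_0a_0+p_1a_1=\frac1{1-(1-\zeta)(1-p_0\chi)}.$$

Consequently,

$$a_0\ge\frac{1-\zeta-\chi}{\zeta+p_0\chi}\ge\frac{n-k-3}{(k+3)p_0}.$$

Choose $x=(i,0)$ with $|v_i|=1$. Since $|f|\le1$ and $v_1=0$, inequality (3) gives $\varepsilon(x)\ge|\tilde\pi_xf-\tilde\pi f|/2=\zeta a_0/2$. Comparing this with (11) proves the following.

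**Theorem 2.** *For every $n\ge4$ and $p_0\in(0,1]$, there is a chain satisfying Assumption 1, with $|K|=n$ and $\tilde\pi(K)\ge p_0$, on which every valid deterministic black-box procedure making $k\le n-3$ queries returns*

$$b\ge\frac{n-k-3}{4(k+3)p_0}\,\varepsilon^*.$$

By Theorems 1 and 2, the best guaranteed factor over this class of chains is of order $n/(kp_0)$ for $4\le k\le n/2-3$.

**Remark 2.** Hiding a rank-one perturbation from the queries is a standard device; see, for example, Halikias et al. (2026), Proposition 4.5. For general matrices it rules out every finite factor. Here non-negativity limits the perturbation, and the vertex argument, familiar from Beck and Fiala (1981), shows that the limit is reached.

**Remark 3.** Suppose that $\delta\ge1/2$, that $\varepsilon^*\le\tilde\pi(z)/2$, and that $z$ maximizes $\tilde\pi$ over $K$. Then Remark 1 and (6) give $b_{\rm reg}\le8n\varepsilon^*/p$. The chain $P^0$ meets these conditions when $\zeta$ is small. In this regime, therefore, the worst-case factor of the Glynn–Zheng bound has the best possible order among deterministic black-box procedures with a bounded number of queries.

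We now allow a small probability of failure. Fix an odd integer $m$ and a number $\gamma\in(0,1]$. After finding $\tilde\pi$ and $t$, proceed as follows.

1. Draw functions $\xi_1,\dots,\xi_m$ on $A\cup\{\dagger\}$ whose values are independent standard Cauchy variables. With $m$ solves, compute
$$s(x)=\operatorname*{median}_{1\le i\le m}\ \tfrac12|\nu_x\xi_i-\tilde\pi\xi_i|,\qquad x\in A.$$
2. Let $q$ be the smallest number for which $F=\{x\in K:s(x)\le q\}$ has $\tilde\pi(F)\ge p/2$.
3. With one more solve, compute $\Phi(F)$, and return
$$b=\max\Big\{4\Phi(F),\ \frac{10q}{\gamma p}\Big\}. \tag{12}$$

The random set $F$ plays the part that $\{z\}$ plays in Remark 1.

Write $\Pr$ for probability over the $\xi_i$. Let $M$ be the median of the absolute values of $m$ independent standard Cauchy variables, and put $\psi_m(u)=\Pr(M\le u)$. A linear combination of independent standard Cauchy variables is Cauchy, with scale equal to the $\ell_1$ norm of the coefficients. So $s(x)$ has the law of $\varepsilon(x)M$, as in Indyk (2006). Also, $1/M$ has the law of $M$. We will need no information about the joint law of the $s(x)$.

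We first show that $b$ is unlikely to be too small. Let $x\in K$ satisfy $\varepsilon(x)=\varepsilon^*$, and put

$$\eta=p\varepsilon^*/10,\qquad Z=\{w\in A:\varepsilon(w)\le\eta\}.$$

The set $Z$ is not random and may be empty. It is used only in the analysis. Apply Proposition 2 to $x$ and $Z$. Since $\bar\varepsilon\le\eta$, inequality (8) gives

$$\theta\ge\varepsilon^*-\eta\ge\tfrac9{10}\varepsilon^*. \tag{13}$$

Let $W=\{y\in A:s(y)<\gamma\eta\}$. Each $y\in A-Z$ has $\varepsilon(y)>\eta$, so it belongs to $W$ with probability at most $\psi_m(\gamma)$. The measure $\mu$ is not random and vanishes on $Z$. Hence $\mu(W)$ has mean at most $\theta\psi_m(\gamma)$, and Markov's inequality gives

$$\Pr\big(\mu(W)>p\theta/4\big)\le4\psi_m(\gamma)/p. \tag{14}$$

Suppose that $\mu(W)\le p\theta/4$. If $q\ge\gamma\eta$, the second term in (12) is at least $\varepsilon^*$. If $q<\gamma\eta$, then $F\subseteq W$, so $\mu(F)\le\theta\tilde\pi(F)/2$. In that case (9) and (13) give

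$$\Phi(F)\ge\frac{\tilde\pi(F)-\nu_x(F)}{\tilde\pi(F)}\ge\frac\theta2-\frac{2\eta}{p}\ge\Big(\frac9{20}-\frac15\Big)\varepsilon^*=\frac{\varepsilon^*}4.$$

In both cases $b\ge\varepsilon^*$. So (14) bounds the probability that $b<\varepsilon^*$.

We next show that $b$ is unlikely to be too large. By (6), $4\Phi(F)\le8\varepsilon^*/p$ for every realization. Fix $u\ge1$. Each $y\in K$ satisfies $\Pr(s(y)>u\varepsilon^*)\le\psi_m(1/u)$. The $\tilde\pi$-mass of $\{y\in K:s(y)>u\varepsilon^*\}$ therefore has mean at most $p\psi_m(1/u)$. If $q>u\varepsilon^*$, this mass exceeds $p/2$. Hence

$$\Pr(q>u\varepsilon^*)\le2\psi_m(1/u).$$

Finally, the Cauchy distribution function gives $\psi_1(\gamma)\le\gamma$ and $\psi_1(1/2)<0.3$. By Hoeffding's inequality, $\psi_m(1/2)\le\exp(-0.08m)$. We have proved our main result.

**Theorem 3.** *Under Assumption 1, the bound (12) uses $m+3$ solves, and for every $u\ge1$,*

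$$\Pr(b<\varepsilon^*)\le\frac{4\psi_m(\gamma)}p,\qquad \Pr\Big(b>\frac{10u}{\gamma p}\,\varepsilon^*\Big)\le2\psi_m(1/u).$$

*In particular, let $\alpha\in(0,1)$, $\gamma=1/2$ and $m\ge13\log(6/(\alpha p))$. Then, with probability at least $1-\alpha$,*

$$\|\pi-\tilde\pi\|\le\varepsilon^*\le b\le\frac{40}{p}\,\varepsilon^*.$$

Even four solves give a factor free of $n$. With $m=1$, $\gamma=\alpha p/8$ and $u=4/\alpha$, the factor is $320/(\alpha p)^2$, again with probability at least $1-\alpha$.

**Remark 4.** The routine union bound gives $\varepsilon^*\le2\max_{x\in K}s(x)\le4\varepsilon^*$, except with probability at most $(n+1)\exp(-0.08m)$. This alternative needs order $\log n$ solves, but may be preferable when $n$ is moderate or $p$ is small. We do not claim that the constants or the dependence on $p$ in Theorem 3 are optimal.

**Remark 5.** Weighted norms reduce to the case above. Let $r\ge1$, and suppose that (2) holds with $r(x)$ in place of $1$. The slowed chain $\hat P=I+\operatorname{diag}(r)^{-1}(P-I)$ satisfies Assumption 1. Its stationary distribution and its truncation are proportional to $r(y)\pi(y)$ and $r(y)\tilde\pi(y)$. Let $D$ be the distance between them, and put $R=\tilde\pi r$. Integrating $1/r$ against both gives $|1/(\pi r)-1/R|\le D$. When $RD\le1/2$, it follows that

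$$RD\le\sum_yr(y)|\pi(y)-\tilde\pi(y)|\le2RD+|\pi r-R|\le4R^2D.$$

So a bound $b\le1/(2R)$ computed for $\hat P$ gives the weighted bound $4R^2b$.

## 3. Two Applications

**1. Parallel Queues.** This model shows that the loss from using one regeneration state occurs in ordinary multi-dimensional chains. Fix $d\ge3$, let $S=\mathbb Z_+^d$, and let $N$ be a large integer. At each step, one coordinate is chosen uniformly. It increases by one with probability $(1-1/N)/2$, and otherwise decreases by one if it is positive. Under $\pi$, the coordinates are independent and geometric with ratio $\rho=(N-1)/(N+1)$. In particular, $\pi(x)\le(2/N)^d$ for all $x$.

With $|\cdot|$ the Euclidean norm, take

$$g(x)=2dN|x|,\qquad K=\{x:|x|\le dN\},\qquad A=\{0,\dots,a-1\}^d,\qquad a=\lceil dN\log N\rceil,$$

and let $z\in K$ be arbitrary. We have $E_x|X_1|^2\le|x|^2+1-2|x|/(dN)$. By concavity of the square root, $E_x|X_1|\le|x|-1/(2dN)$ outside $K$, so Assumption 1 holds. The constants below depend only on $d$.

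We first bound $t_0=\min_{x\in K}E_xT$. The function $V(x)=\sum_i\rho^{-x_i}$ satisfies $PV\le V+1$. It is at most $d\,9^d$ on $K$, while $V(X_T)\ge\rho^{-a}\ge N^{2d}$. Optional stopping gives $t_0\ge N^{2d}/2$ for large $N$.

Next, drive two copies of the chain with the same choices of coordinate and direction. The copies agree in a coordinate once the larger of the two reaches zero. From any two states in $\{0,\dots,a\}^d$, the mean coupling time is therefore at most $d^2Na$. Extend $G(x,\cdot)$ by zero to $S$, and write $1_x$ for the point mass at $x$. Then

$$G(x,\cdot)(I-P)=1_x-P_x(X_T\in\cdot).$$

Multiply on the right by $P^j$ and sum over $j\ge0$. Since the chain is aperiodic, the left side sums to $G(x,\cdot)-(E_xT)\pi$. The coupling inequality then gives $\|\tilde\pi_x-\pi\|\le d^2Na/E_xT$. Since $g(X_T)\le2d^2Na$, inequality (3) yields

$$\varepsilon^*\le4d^2Na/t_0=o(N^{-d}). \tag{15}$$

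We now bound $b_{\rm reg}$ from below. By (15) and Proposition 1, for large $N$,

$$E_z(\tau\wedge T)=\frac1{\tilde\pi(z)}\ge\frac1{\pi(z)+\varepsilon^*}\ge\tfrac12(N/2)^d.$$

After one step from $z$, the mean time to reach $K$ is at most $2dN(dN+1)$. So $E_z(\tau\wedge T)\le O(N^2)+\max_x\tilde t(x)$, and hence $\max_x\tilde t(x)\ge cN^d$ for some $c>0$. Also $t_0\ge\delta(Ge)(z)$, by the strong Markov property at $\tau$. From (7) and (15),

$$\frac{b_{\rm reg}}{\varepsilon^*}\ge\frac{cN^d/t_0}{4d^2Na/t_0}\ge c'\,\frac{N^{d-2}}{\log N}$$

for every choice of $z\in K$.

Each coordinate has second moment $N(N-1)/2$ under $\pi$. So $\pi(K^c)\le1/(2d)$, and $p\ge1/2$ for large $N$. Table 1 collects the resulting guarantees.

| Bound | Solves | Ratio to $\varepsilon^*$ |
|---|---|---|
| Glynn–Zheng, any $z\in K$ | 3 | at least $c'N^{d-2}/\log N$ |
| Row-by-row evaluation of $\varepsilon^*$ | order $N^d$ | 1 |
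| Theorem 3 | $O(\log(2/\alpha))$ | between 1 and 80, with probability at least $1-\alpha$ |

*Table 1. Proved guarantees for $d\ge3$ parallel queues and large $N$.*

**2. Condition Numbers and Mixing Times.** Now let $P$ be irreducible on a finite set $S$ with at least two states, and suppose that $\pi$ is known. The deviation matrix is $H=(I-P+e\pi)^{-1}-e\pi$. Computing $Hf$ amounts to solving Poisson's equation $(I-P)w=f-(\pi f)e$ with $\pi w=0$. The norm $\|H\|_\infty=\max_x\sum_y|H(x,y)|$ is a standard condition number for $\pi$ (Meyer 1980).

Run steps 1–3 with $K=A=S$ and $p=1$, omitting $\dagger$. Replace $\tilde\pi$ by $\pi$, and $\nu_x-\tilde\pi$ by $H(x,\cdot)$. The rows of $H$ sum to zero, so now $\varepsilon(x)=\max_F|H(x,F)|$ and $\varepsilon^*=\|H\|_\infty/2>0$.

For non-empty $Z$, optional stopping gives

$$-H(x,\cdot)=\theta\pi-\mu-\sum_{w\in Z}P_x(X_\sigma=w)H(w,\cdot), \tag{16}$$

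where $\mu=E_x\sum_{j<\sigma}I(X_j\in\cdot)$ has mass $\theta=E_x\sigma$ and vanishes on $Z$. This has the form of (10). So (8) and (9) hold, and the proof of Theorem 3 applies unchanged when its set $Z$ is non-empty.

If that set is empty, then $\pi(W)$ has mean at most $\psi_m(\gamma)$. Thus $\pi(W)<1/2$ except with probability at most $2\psi_m(\gamma)$. On that event $F\not\subseteq W$, so $q\ge\gamma\eta$ and $b\ge\varepsilon^*$. The upper estimate on $b$ does not involve $Z$. Taking $\gamma=1/2$ and $u=2$, we obtain the following.

**Theorem 4.** *Let $P$ be a finite irreducible transition matrix with at least two states and known stationary distribution. Let $\alpha\in(0,1)$, and let $m\ge13\log(6/\alpha)$ be odd. From $m+1$ solutions of Poisson's equation, the procedure above produces $b$ such that, with probability at least $1-\alpha$,*

$$\|H\|_\infty\le2b\le40\|H\|_\infty.$$

Suppose in addition that $P$ is reversible and that $P(x,x)\ge1/2$ for all $x$. Let $t_{\rm mix}$ be the first $j$ for which $\max_x\|P^j(x,\cdot)-\pi\|\le1/4$. This distance is at most $2^{-l}$ for $j\ge l\,t_{\rm mix}$. Since $H=\sum_{j\ge0}(P^j-e\pi)$, we get $\|H\|_\infty\le4t_{\rm mix}$.

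Conversely, Peres and Sousi (2015, Theorem 1.1) show that $t_{\rm mix}$ is at most a universal constant times the largest mean hitting time of a set $Z$ with $\pi(Z)\ge1/4$. Evaluating (16) on $Z$ gives $\pi(Z)E_x\sigma\le\|H\|_\infty$. So, at any fixed confidence level, a bounded number of solves estimates the worst-case mixing time of such a chain within a universal factor, however many states it has.
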